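# MINIMAX DENSITY ESTIMATION WITH NON-IGNORABLY MISSING DATA AND AUXILIARY VARIABLES

Claude

*Autonomous unpublished manuscript*

## Summary

Auxiliary variables that predict an incomplete response well are often thought to protect an analysis against non-ignorable missingness. We determine how far this holds for density estimation. The response has a Hölder density of order $s>1$ on a compact interval, and a prediction of it is given for every subject. The density and the propensity score are bounded away from zero, but the propensity may depend on both the response and the auxiliary variables. We find the minimax mean integrated squared error, up to constants, under every pair of stochastic bounds on the prediction error and on the gap between the propensity and a smooth function of the response. Given the smoothness classes, one calibrated Horvitz–Thompson-type estimator attains this risk without knowing either bound. No exclusion restriction or completeness condition is needed. We also examine a suggestion of Dubnicka (2009). When the propensity is Lipschitz in the prediction and the response, a least squares estimator with ordinary missing-at-random weights is minimax in rate under a bound on the mean squared prediction error. When the propensity is a smooth function of the response alone, a strictly better rate is available.

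*Key words:* calibration; Horvitz–Thompson estimator; integrated squared error; minimax risk; missing not at random; rearrangement.

## 1. Introduction

In clinical trials and surveys, the reason that a response is missing is often the response itself. Patients whose health has declined are the least likely to attend a final visit. A density estimate based on the remaining patients then misrepresents the part of the distribution that matters most.

When responses are missing at random (MAR), this can be corrected by weighting (Horvitz & Thompson 1952). Dubnicka (2009) constructed a kernel density estimator (KDE) in this way, estimating the propensity scores from auxiliary variables, and applied it to CD4 counts from an AIDS trial. She suggested that it might remain suitable under non-ignorable missingness if the auxiliary variables were highly correlated with the response, and left this open. Her suggestion raises three questions. How well can the density be estimated when all that is known about the auxiliary variables is how well they predict? How does the answer depend on the missingness mechanism? Are MAR weights the right ones to use?

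Earlier work on non-ignorable missingness has mostly asked more of the auxiliary variables. Andridge & Little (2011) relate the bias of a mean to the correlation of a proxy in a normal model. Nonparametric methods usually impose an exclusion restriction, under which an auxiliary variable is independent of missingness given the response, together with a completeness condition (d'Haultfœuille 2010; Miao & Tchetgen Tchetgen 2016; Breunig, Mammen & Simoni 2018). The density problem of Elmore, Hall & Troynikov (2006) has the same structure. Optimal rates in such inverse problems depend on an assumed degree of ill-posedness (Chen & Reiss 2011), and completeness cannot in general be tested (Canay, Santos & Shaikh 2013).

Several authors relax these requirements. In instrumental regression, Freyberger (2017) studies the diameter of the identified set, and Deaner (2019) allows bounded failures of exclusion. Chen, Simchi-Levi & Xiong (2026) drop completeness for a discrete response and bound its mean by linear programming. Bücker (2026) studies auxiliary variables whose relevance vanishes, the opposite of our situation. If the observed responses are discarded, the predictions form a sample contaminated in Wasserstein distance, for which Chao & Dobriban (2023) found the pointwise minimax rate. None of these works gives the minimax risk for the density of a partly observed response in terms of prediction accuracy. We obtain that risk, with or without an exclusion restriction, under the conditions of Section 2.1.

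Let $(\boldsymbol x_i,y_i,r_i)$, $i=1,\dots,n$, be independent copies of $(\boldsymbol x,y,r)$, where $y\in[0,1]$ has density $g$. We always observe $\boldsymbol x_i$ and $r_i\in\{0,1\}$, and we observe $y_i$ only when $r_i=1$. The propensity score is $\pi(\boldsymbol x,y)=\Pr(r=1\mid \boldsymbol x,y)$. A prediction $z\in[0,1]$ of $y$ is included as the first coordinate of $\boldsymbol x\in\mathbb R^p$, $p\ge2$. We treat the prediction rule as given. If it was fitted to an independent sample, the results apply conditionally on that sample. For the best linear predictor, truncated to $[0,1]$, we have $\mathrm E(y-z)^2\le(1-R^2)\operatorname{var}(y)$, where $R$ is the multiple correlation. Estimators are judged by the mean integrated squared error (MISE), $\mathrm E\|\hat g-g\|^2$, where $\|\cdot\|$ is the norm of $L_2[0,1]$.

## 2. Horvitz–Thompson-type density estimators

### 2.1. Describing the predictions and the mechanism

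Let $\Sigma(\gamma,L)$ be the ball of radius $L$ on $[0,1]$ for the Hölder norm
$$\max_{j\le j_0}\|f^{(j)}\|_\infty+\sup_{y\ne y'}\frac{|f^{(j_0)}(y)-f^{(j_0)}(y')|}{|y-y'|^{\gamma-j_0}},\qquad j_0=\lceil\gamma\rceil-1 .$$
Fix $s>1$, $t\ge1/2$, $L\ge2$ and $0<c_0\le1/4$, and put $\beta=\max(s,t)$. The conditions are as follows.

(a1) The propensity score satisfies $\pi(\boldsymbol x,y)\ge c_0$.

(a2) The unknown reference function $b$ belongs to $\Sigma(t,L)$, and $c_0\le b\le1$.

(b1) The density $g$ belongs to the set $\mathcal G$ of densities in $\Sigma(s,L)$ that are bounded below by $c_0$.

The function $b$ serves only to measure how far the mechanism is from depending smoothly on the response alone. Define
$$D=|y-z|,\qquad \Theta=|\pi(\boldsymbol x,y)-b(y)| .$$
For a function $f$ on a probability space, let $f^*(m)=\inf\{c\ge0:\Pr(|f|>c)\le m\}$, $m>0$, be its decreasing rearrangement. We use Lebesgue measure for functions on $[0,1]$, and the empirical measure $P_n$ for vectors indexed by the subjects.

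A *profile* is a non-increasing function from $(0,1]$ to $[0,1]$. For profiles $\sigma$ and $\theta$, let $\mathcal P(\sigma,\theta)$ contain all laws that satisfy (a1) and (b1) and for which
$$D^*\le\sigma\quad\text{and}\quad\Theta^*\le\theta$$
for some $b$ satisfying (a2). Nothing else is assumed about the law of $\boldsymbol x$ given $y$. Taking $\theta\equiv0$ imposes an exclusion restriction. Taking $\theta\equiv1$ allows every mechanism satisfying (a1).

The risk will be expressed through
$$A(m,h)=\frac1m\int_0^m\theta(\tau)\min\Big\{1,\frac{\sigma(\tau)}h\Big\}\,d\tau,\qquad a(m)=\sup_{0<h\le m}\min\{h^s,A(m,h)\},$$
and
$$\Phi(\sigma)=\int_0^1\min\{\sigma(m),m\}^{2\beta}\,dm,\qquad \Psi(\sigma,\theta)=\int_0^1a(m)^2\,dm. \tag{1}$$
The same formulas define $\Psi$ for any bounded, non-negative, non-increasing $\theta$.

Informally, $A(m,h)$ is the height of an oscillation of width $h$ that the least favourable fraction $m$ of the population can conceal, whereas $h^s$ is the height that smoothness permits. The term $\Phi$ measures the changes in $b$ itself that the predictions cannot resolve.

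### 2.2. Calibrating the weights

Let $h_n$ be the largest integer power of 2 not exceeding $n^{-1/(2s+1)}$, and put $\varepsilon_n=h_n^s$. A *cell* is a dyadic subinterval $I$ of $[0,1]$ whose length $h$ lies in $\mathcal H=\{1,1/2,\dots,h_n\}$. For $0\le j\le J=\lceil\beta\rceil-1$, set
$$\psi_{I,j}(y)=\Big(\frac{y-\inf I}{h}\Big)^{j+1}\,\frac{\sup I-y}{h}\quad(y\in I),$$
and $\psi_{I,j}=0$ elsewhere. For a signed measure $\mu$, let
$$N(\mu)=\sum_{h\in\mathcal H}\ \sum_{|I|=h}\ \sum_{j=0}^J\frac1h\Big(\int\psi_{I,j}\,d\mu\Big)^2 .$$

Next divide $[0,1]$ into $k$ equal *bins*, where $k$ is the power of 2 in $[\varepsilon_n^{-2},2\varepsilon_n^{-2})$. Let $\hat q_l$ be the fraction of all $n$ subjects who have an observed response in bin $l$. A respondent in bin $l$ receives the base weight
$$B_i=1\quad\text{if }t\ge s,\qquad B_i=(k\hat q_l)^{-1}\quad\text{if }t<s .$$

For weights $W_i\ge0$, let $\mu_W^y$ and $\mu_W^z$ put mass $r_iW_i/n$ at $y_i$ and at $z_i$, respectively. Let $\mu^z$ be the empirical distribution of all $n$ predictions, and let $\hat\sigma$ be the rearrangement of $(r_iD_i)$. Choose $L'\ge L$ so that (a2) implies $1/b\in\Sigma(t,L')$. For $f\in\mathcal G$ and $w\in\Sigma(\beta,L')$, define
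$$Q(W,f,w)=N(\mu_W^y-f)+N(\mu_W^z-\mu^z)+\Psi(\hat\sigma,e^*),\qquad e_i=r_i\{W_i-B_iw(y_i)\}. \tag{2}$$
The first term asks the weighted responses to fit a smooth density. The second asks the weighted respondents to reproduce the predictions of the whole sample. The third charges for departures from smooth weights according to the harm that they could do.

The calibrated estimator $\hat g^{\rm C}$ is the component $f$ of a triple that minimizes (2) to within $1/n$. Since $Q$ is continuous in the supremum norm, the triple can be chosen measurably from a countable dense set. Calibrating response-dependent weights on other variables follows Chang & Kott (2008), and the use of a minimum distance fit is in the spirit of Donoho & Liu (1988).

### 2.3. Estimating propensity scores from the predictions alone

Divide the range of $z$ into $\lceil\sqrt n\rceil$ equal classes, and let $\hat\pi_i$ be the observed response rate in the class of subject $i$. Let $\hat\mu$ be the probability measure with mass proportional to $1/\hat\pi_i$ at each observed $y_i$. If there are no respondents, take $\hat\mu$ to be uniform. With $K_h=K(\cdot/h)/h$,
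$$\hat g_h^{\rm HTM}=K_h*\hat\mu$$
is the modified Horvitz–Thompson-type KDE of Dubnicka (2009), with the class as a discrete auxiliary variable. We take $K$ to be Lipschitz and supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. The same weights also give a least squares estimator,
$$\hat g^{\rm HTL}=\arg\min_{f\in\mathcal G}\Big\{\|f\|^2-2\int f\,d\hat\mu\Big\}.$$

## 3. Examples

The rates in this section follow from the results of Section 4.

### 3.1. Highly correlated auxiliary variables

Let $s=2$, and suppose only that $\mathrm E(y-z)^2\le\delta$. The minimax MISE is then of the order of the complete-data rate $n^{-4/5}$ plus the term shown below.

| Propensity score | Additional term | $n^{-4/5}$ is attainable if and only if |
|---|---|---|
| Unrestricted apart from (a1) | $\delta^{2/3}$ | $\delta=O(n^{-6/5})$ |
| Lipschitz function of $(z,y)$ | $\delta^{5/4}$ | $\delta=O(n^{-16/25})$ |
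| $b(y)$, with $1/2\le t\le2$ | $\delta^{5/3}$ | $\delta=O(n^{-12/25})$ |
| $b(y)$, with $t>2$ | $\delta^{(2t+1)/3}$ | $\delta=O(n^{-12/(10t+5)})$ |

The second row includes logistic dependence on both the prediction and the response, with bounded coefficients. In that row the optimum is attained with ordinary MAR weights, by $\hat g^{\rm HTL}$.

### 3.2. Small errors and occasional gross errors

Suppose that $\Theta\le\theta_0$. If every prediction is within $\sigma_0$ of the response, the additional term is of order
$$\sigma_0^{2\beta}+\min\{\theta_0^2,(\theta_0\sigma_0)^{2s/(s+1)}\}.$$
If instead an unidentified fraction $\nu_0$ of the predictions is arbitrary and the others are exact, it is of order
$$\nu_0^{2\beta+1}+\min\{\theta_0^2\nu_0,(\theta_0\nu_0)^{(2s+1)/(s+1)}\}.$$
These follow by substituting $\sigma\equiv\sigma_0$ and $\sigma=1_{(0,\nu_0]}$ in (1). Predictions with the same mean squared error can therefore have very different value.

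## 4. Theoretical details

Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,t,L,c_0$ and, where relevant, $K$. In particular, the profiles and the numbers $\delta,\lambda$ below may vary with $n$.

**Theorem 1.** *For every $n$ and all profiles $\sigma$ and $\theta$,*
$$\inf_{\hat g}\sup_{\mathcal P(\sigma,\theta)}\mathrm E\|\hat g-g\|^2\ \asymp\ n^{-2s/(2s+1)}+\Phi(\sigma)+\Psi(\sigma,\theta).$$
*The upper bound is attained by $\hat g^{\rm C}$, which uses neither $\sigma$ nor $\theta$.*

The last two terms arise from pairs of laws that generate identical observed data. Thus the risk is the complete-data risk plus a pure identification error, with no further cost for ill-posedness. It also costs only a constant factor not to know $\theta$, although $\theta$ cannot be identified from the data. The upper bound is proved in Appendix I and the lower bound in Appendix II.

**Corollary.** *Let $\delta,\lambda\in[0,1]$. Over the laws satisfying* (a1), (b1), $\mathrm ED^2\le\delta$, *and $\mathrm E\Theta^2\le\lambda$ for some $b$ satisfying* (a2)*, the minimax MISE is of order*
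$$n^{-2s/(2s+1)}+\delta^{(2\beta+1)/3}+\min\Big\{\lambda,\ (\lambda\delta)^{(2s+1)/(2s+4)},\ (\lambda\delta^s)^{1/(s+1)}\Big\}, \tag{3}$$
*and this order is attained by $\hat g^{\rm C}$.*

We turn to the MAR weights. For $0<\delta\le1$, let $\mathcal L(\delta)$ contain the laws satisfying (a1), (b1) and $\mathrm ED^2\le\delta$ for which $\pi$ is an $L$-Lipschitz function of $(z,y)\in[0,1]^2$.

**Theorem 2.** (i) *Uniformly over $\mathcal L(\delta)$ and $n^{-1/2}\le h\le1/2$,*
$$\mathrm E\int_h^{1-h}(\hat g_h^{\rm HTM}-g)^2\lesssim h^{2s}+\frac1{nh}+\frac{\delta^2}{h^3}.$$

(ii) *The minimax MISE over $\mathcal L(\delta)$ is of order $n^{-2s/(2s+1)}+\delta^{(2s+1)/(s+2)}$, and this order is attained by $\hat g^{\rm HTL}$.*

(iii) *For each fixed $\delta$ there is a law $P_1\in\mathcal L(\delta)$, with $\pi=b(y)$ and $b$ satisfying* (a2)*, that has the following property. Any estimator whose MISE tends to zero at every MAR law in $\mathcal L(\delta)$ satisfies*
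$$\liminf_{n\to\infty}\mathrm E_{P_1}\|\hat g-g\|^2\gtrsim\delta^{(2s+1)/(s+2)}.$$

Parts (i) and (ii) give a precise sense in which Dubnicka's suggestion is correct. Part (iii) gives its limit. At $P_1$ the Corollary bounds the limiting risk of $\hat g^{\rm C}$ by a multiple of $\delta^{(2\beta+1)/3}$, which is of smaller order as $\delta\to0$. This improvement requires giving up consistency under MAR. The Corollary and Theorem 2 are proved in Appendix III.

## 5. Discussion

We have determined the minimax risk for the density of a non-ignorably missing response in terms of prediction accuracy and the form of the mechanism. The profile $\sigma$ concerns residuals, which can be examined among the respondents. The profile $\theta$ is a sensitivity parameter. It is needed to describe the accuracy of $\hat g^{\rm C}$, but not to construct it.

Assuming completeness would not improve these rates. In any pair of laws in Appendix II, add an auxiliary coordinate that independently reveals $y$ with probability $1/(2n)$. Completeness then holds and the profiles are unchanged. With probability at least $1/2$ nothing is revealed in the sample, so the lower bounds change by at most a constant factor.

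The results have limitations. We use compact support, lower bounds on $g$ and $\pi$, and known smoothness classes. Criterion (2) is not convex in general, and we give no efficient algorithm for minimizing it. Finally, optimality in Theorem 2 is proved for the least squares estimator. For the fixed-bandwidth KDE we prove only the bound in part (i).

## Appendix I: Results for the calibrated estimator

Write $f^{**}(m)=m^{-1}\int_0^mf^*$ for $m>0$. We use the following standard facts (Bennett & Sharpley 1988, chapters 2 and 3).

(R1) If a set $G$ has measure at most $m$, then $\int_G|f_1f_2|\le\int_0^mf_1^*f_2^*$.

(R2) We have $(f_1+f_2)^{**}\le f_1^{**}+f_2^{**}$, and conditional expectation does not increase $f^{**}$.

(R3) If $f_1,f_2\ge0$ and $\int_0^mf_1\le\int_0^mf_2$ for all $m$, then $\int f_1\omega\le\int f_2\omega$ for every non-increasing $\omega\ge0$.

(R4) The map $f\mapsto m^{-1}\int_0^mf$ is bounded on $L_\gamma(0,\infty)$ for $\gamma>1$, with norm 2 when $\gamma=2$.

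The loss of $\hat g^{\rm C}$ is bounded, so we may take $n$ large and discard events of probability $O(1/n)$. Let $q_l=\mathrm E\hat q_l\asymp1/k$. Since $n/k\asymp1/h_n$, Chernoff's inequality shows that the event
$$\mathcal E=\{q_l/2\le\hat q_l\le2q_l\text{ for all }l\}$$
has probability $1-O(1/n)$. On $\mathcal E$ we have $B_i\asymp1$, and the respondents with $y_i$ in a cell $I$ have empirical mass of order $|I|$.

Steps 1–4 prove that, on $\mathcal E$, any two triples with criterion values $Q_1$ and $Q_2$ satisfy
$$\|f_1-f_2\|^2\lesssim\varepsilon_n^2+Q_1+Q_2+\Phi(\hat\sigma). \tag{4}$$

**Step 1. Local inequalities.** Let $\mu$ be Lebesgue measure or $\mu_B^y$, and let $f\in\Sigma(\gamma,2L')$ with $\gamma\in\{s,\beta\}$. For every cell $I$ of length $h$,
$$\sup_I|f|\lesssim h^\gamma+\frac1h\max_j\Big|\int f\psi_{I,j}\,d\mu\Big|. \tag{5}$$
To see this, let $P$ be a Taylor polynomial of $f$ on $I$, so that $\sup_I|f-P|\lesssim h^\gamma$. Markov's polynomial inequality gives $|P|\ge\frac12\sup_I|P|$ on a subinterval of length $\gtrsim h$. The middle half of this subinterval has $\psi_{I,0}\gtrsim1$, and has $\mu$-mass $\gtrsim h$ because $kh_n\to\infty$. Hence $\int P^2\psi_{I,0}\,d\mu\gtrsim h\sup_I|P|^2$. Also $P\psi_{I,0}$ is a linear combination of the $\psi_{I,j}$ with coefficients $O(\sup_I|P|)$. Thus $h\sup_I|P|\lesssim\max_j|\int P\psi_{I,j}\,d\mu|$, which gives (5).

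Taylor approximation on an interval of length $\ell$, and equivalence of norms on polynomials, also give
$$\|f\|_\infty\lesssim\ell^\gamma+f^{**}(\ell),\qquad \ell>0. \tag{6}$$
For $\ell\ge1$ this is immediate from boundedness.

**Step 2. Comparing two triples.** Put
$$u=f_1-f_2,\qquad v=w_1-w_2,\qquad d_i=r_i(W_{1i}-W_{2i}),\qquad e=e_1-e_2 ,$$
so that $d_i=r_iB_iv(y_i)+e_i$. Let $\vartheta=e_1^*+e_2^*$. Then $e^{**}\le\vartheta^{**}$. For any $f$, write
$$A_f(m,h)=\frac1m\int_0^mf^*\min(1,\hat\sigma/h).$$
Let $\tilde a$ be the function $a$ computed from $(\hat\sigma,\vartheta)$. As $a$ is subadditive in $\theta$, we have $\|\tilde a\|^2\le2(Q_1+Q_2)$.

At each point of $[0,1]$, define $\xi$ to be $\varepsilon_n$ plus the maximum of
$$|I|^{-1}\Big[\Big|P_n\{d\,\psi_{I,j}(y)\}-\int u\psi_{I,j}\Big|+\big|P_n\{d\,\psi_{I,j}(z)\}\big|\Big]$$
over $j$ and over the cells $I$ containing that point. By (2), $\|\xi\|^2\lesssim\varepsilon_n^2+Q_1+Q_2$.

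On each cell $I$ of length $h_n$, set $\bar v=\sup_I|v|$, $\bar u=h_n^{-1}\int_I|u|$ and $\bar e=h_n^{-1}P_n\{|e|1_I(y)\}$. Apply (5) to $v$ with $\mu_B^y$, and to $u$ with Lebesgue measure. This gives
$$\bar v\lesssim\bar u+\bar e+\xi,\qquad |u|\lesssim\bar v+\bar e+\xi .$$
By (R2), $\bar u^{**}\le u^{**}$. The bound on respondent mass gives $\bar e^{**}(m)\lesssim e^{**}(m)$ for $m\ge h_n$. The same holds for $m<h_n$, where $\bar e^{**}$ is constant. The mass bound also gives $d^{**}\lesssim\bar v^{**}+e^{**}$. Therefore, on $(0,\infty)$,
$$\bar v^{**}+d^{**}\lesssim u^{**}+\vartheta^{**}+\xi^{**},\qquad u^{**}\lesssim\bar v^{**}+\vartheta^{**}+\xi^{**}. \tag{7}$$
By (R3), it follows that
$$A_d(m,h)\lesssim A_u(m,h)+A_\vartheta(m,h)+\xi^{**}(m). \tag{8}$$

**Step 3. Using the predictions.** Let $h\in\mathcal H$ and $h\le m\le1$. Take $\lceil m/h\rceil$ cells of length $h$, and let $U$ be their union, so that $|U|\le2m$. Let $\psi$ be a sum containing one function $\pm\psi_{I,j}$ for each of these cells. We claim that
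$$|P_n\{d\,\psi(y)\}|\lesssim m\{A_d(m,h)+\xi^{**}(m)\}. \tag{9}$$

Suppose first that $\hat\sigma(m)\ge h$. Then $A_d(m,h)=d^{**}(m)$. Since $|\psi|\le1$ and the respondents with $y_i\in U$ have mass $O(m)$, (9) follows.

Suppose next that $\hat\sigma(m)<h$. We have $|P_n\{d\,\psi(z)\}|\le\int_U\xi\le2m\xi^{**}(m)$, and
$$|\psi(y_i)-\psi(z_i)|\lesssim\min(1,D_i/h).$$
This difference vanishes unless $D_i>h$ or $y_i$ is within $h$ of $U$. Respondents of the first kind have mass at most $m$, and those of the second kind have mass $O(m)$. Now (R1) gives (9).

Choose the cells on which $\sup_I|u|$ is largest, choose the indices and signs that attain the maxima in (5), and sum (5) over these cells. Do the same for $v$, using $\int v\psi\,d\mu_B^y=P_n\{(d-e)\psi(y)\}$. By (8) and (9),
$$u^{**}(m)\lesssim h^s+A_u(m,h)+A_\vartheta(m,h)+\xi^{**}(m), \tag{10}$$
$$\bar v^{**}(m)\lesssim h^\beta+A_u(m,h)+\vartheta^{**}(m)+\xi^{**}(m). \tag{11}$$
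When $m\ge h_n$, these extend to every real $h\in(0,m]$. Indeed, replace $h$ by the largest element of $\mathcal H$ not exceeding $\max(h,h_n)$. This at most doubles each $A_f$, and adds at most $\varepsilon_n\le\xi^{**}(m)$ to the first term.

**Step 4. Proof of (4).** For a constant $M\ge2$, put
$$S(m)=M^{-1}u^{**}(m/M)+u^{**}(Mm),\qquad H=M\hat\sigma(m/M).$$
Splitting the integral at $m/M$ shows that
$$A_u(m,h)\le2S(m)\qquad\text{whenever }h\ge H. \tag{12}$$
We claim that, for $0<m\le1$,
$$u^{**}(m)\le CS(m)+C_M\big[\xi^{**}(m)+\tilde a(m)+\min\{\hat\sigma(m/M),m\}^\beta\big], \tag{13}$$
where $C$ does not depend on $M$.

If $m<h_n$ or $\tilde a(m)=m^s$, apply (6) to $u$ with $\ell=Mm$. Otherwise put $h=\max\{\tilde a(m)^{1/s},h_n\}\le m$. The function $A_\vartheta(m,\cdot)$ is continuous and non-increasing, so $A_\vartheta(m,h)\le\tilde a(m)$. If $h\ge H$, then (10) and (12) give (13).

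It remains to consider $h<H$. In this case $\min(1,\hat\sigma/h)\ge1/M$ on $(0,m/M]$, and hence
$$\vartheta^{**}(m)\le\vartheta^{**}(m/M)\le M^2A_\vartheta(m,h)\le M^2\tilde a(m).$$
By the second inequality in (7), it is enough to bound $\bar v^{**}(m)$. If $H\le m$, use (11) and (12) with $H$ in place of $h$. If $H>m$, then $m\le M\min\{\hat\sigma(m/M),m\}$, and (6) and (7) give
$$\bar v^{**}(m)\lesssim(Mm)^\beta+\bar v^{**}(Mm)\lesssim(Mm)^\beta+u^{**}(Mm)+\vartheta^{**}(m)+\xi^{**}(m).$$
This proves (13).

By (R4) and a change of variables, $\|S\|\le4M^{-1/2}\|u\|$. Moreover, $\|u\|\le\|u^{**}\|$, $\|\xi^{**}\|\le2\|\xi\|$, and
$$\int_0^1\min\{\hat\sigma(m/M),m\}^{2\beta}\,dm\le M^{2\beta+1}\Phi(\hat\sigma).$$
Take norms in (13), and fix $M$ so that $4CM^{-1/2}\le1/2$. This proves (4).

**Step 5. A triple containing the true density.** Write $\pi_i=\pi(\boldsymbol x_i,y_i)$ and take $f^0=g$. If $t\ge s$, take $W_i^0=1/\pi_i$ and $w^0=1/b$. If $t<s$, take $W_i^0=q_l/(\hat q_l\pi_i)$ for respondents in bin $l$, and $w^0=g$.

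In both cases, every bounded function $\varphi(\boldsymbol x,y)$ satisfies
$$\mathrm E\big[1_{\mathcal E}\{P_n(rW^0\varphi)-\mathrm E\varphi\}^2\big]\lesssim n^{-1}\mathrm E\varphi^2. \tag{14}$$
For $t\ge s$ this is the variance bound for an unbiased average. For $t<s$, condition on the indicators $r_i$ and on the bins of the respondents. Then $P_n(rW^0\varphi)$ is the sum over $l$ of $q_l$ times the respondent average of $\varphi/\pi$ in bin $l$. On $\mathcal E$ its conditional mean is $\mathrm E\varphi$, and its conditional variance is at most
$$\sum_l\frac{q_l}{n\hat q_l}\,\mathrm E\Big\{\frac{\varphi^2}{\pi}\,1(y\in\text{bin }l)\Big\}\le\frac{2\,\mathrm E\varphi^2}{c_0n}.$$

At each level $h$ we have $\sum_{I,j}\psi_{I,j}^2\le J+1$. By (14) and the ordinary variance bound for $\mu^z$, the first two terms of $Q(W^0,g,w^0)$, multiplied by $1_{\mathcal E}$, have expectation
$$\lesssim\sum_{h\in\mathcal H}(nh)^{-1}\lesssim\varepsilon_n^2.$$

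Let $F=\Theta+\mathrm E(\Theta\mid\text{bin of }y)$. Then $F\le2$, and $F^{**}\le2\theta^{**}$ by (R2). On $\mathcal E$ the residuals of this triple satisfy
$$|e_i^0|\lesssim F_i+\varepsilon_n. \tag{15}$$
This is immediate for $t\ge s$. For $t<s$ we have $e_i^0=r_iB_i\{kq_l-g(y_i)\pi_i\}/\pi_i$. As $gb$ is Hölder of order $1/2$,
$$|kq_l-g(y_i)b(y_i)|\lesssim k^{-1/2}+\mathrm E(\Theta\mid y\in\text{bin }l),$$
and $k^{-1/2}\le\varepsilon_n$. This gives (15).

**Step 6. Passing to population profiles.** Let $\tau_n=24n^{-1}\log n$, and let $\hat F^*$ be the rearrangement of $(F_i)$. For each dyadic $m'\in[\tau_n/4,1]$, Chernoff's inequality gives
$$\Pr[P_n\{F>F^*(m')\}>2m']\le e^{-nm'/3}\le n^{-2},$$
and likewise for $D$. Hence, with probability $1-O(1/n)$,
$$\hat F^*(m)\le F^*(m/4),\qquad\hat\sigma(m)\le\sigma(m/4)\qquad(\tau_n\le m\le1).$$
On this event, $\Phi(\hat\sigma)\lesssim\tau_n^{2\beta+1}+\Phi(\sigma)$. If $\mathcal E$ also holds, then (15), a change of variables and (R3) give
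$$A_{e^0}(m,h)\lesssim\varepsilon_n+\tau_n/m+A(m,h).$$
Since $\int_0^1\min(m^s,\tau_n/m)^2\,dm\lesssim\tau_n^{(2s+1)/(s+1)}\lesssim1/n$, we obtain
$$\Psi\{\hat\sigma,(e^0)^*\}\lesssim\varepsilon_n^2+\Psi(\sigma,\theta).$$

Finally, apply (4) to the fitted triple and to $(W^0,g,w^0)$. The criterion value of the former exceeds that of the latter by at most $1/n$. Taking expectations proves the upper bound in Theorem 1.

## Appendix II: Lower bounds

The laws with $z=y$ and $\pi\equiv1/2$ belong to every class considered. They contain the complete-data problem over $\mathcal G$, whose minimax MISE is of order $n^{-2s/(2s+1)}$ (see, for example, Yang & Barron 1999). For the other terms, note that two laws with the same observed-data distribution, and with densities $g_0$ and $g_1$, force a maximum risk of at least $\|g_1-g_0\|^2/4$.

Let $P_0$ be a law of $(\boldsymbol x,y)$ under which $y$ is uniform, and let $\pi_0\equiv1/2$. Given a function $T(\boldsymbol x,y)$ with $|T|\le1/2$ and $\mathrm E_0(T\mid\boldsymbol x)=0$, set
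$$dP_1=(1+T)\,dP_0,\qquad\pi_1=\frac1{2(1+T)}. \tag{16}$$
The two models have the same law of $\boldsymbol x$, and $\pi_1\,dP_1=\pi_0\,dP_0$. They therefore have the same observed-data distribution. Their densities differ by $u(y)=\mathrm E_0(T\mid y)$.

Below, $c$ is a sufficiently small constant, and unused coordinates of $\boldsymbol x$ are zero. Put $m_j=2^{-j}$, and call $(m_j/8,m_j/4]$ block $j$, for $j\ge1$. We use finitely many blocks at a time, and omit any block for which the required interval length is zero.

**Step 1. The term $\Phi$.** Divide block $j$ into intervals of length $h_j$, the largest power of 2 not exceeding $\min\{\sigma(m_j),m_j/8\}$. If $y$ lies in one of these intervals, let $z$ be its midpoint. Otherwise let $z=y$.

Take a non-zero $\phi\in C_c^\infty(0,1)$ with integral zero. On each interval $I$ in block $j$, put
$$T=u(y)=ch_j^\beta\,\phi\{(y-\inf I)/h_j\},$$
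and put $T=0$ elsewhere. Then $\mathrm E_0(T\mid\boldsymbol x)=0$, and $u$ has Hölder norm $O(c)$ of order $\beta$. Thus (a1), (a2) and (b1) hold for both laws with $b=\pi$, so that $\Theta=0$.

The event $D>\sigma(m)$ can occur only in blocks with $m_j<m$. These blocks lie in $[0,m/4]$, so $D^*\le\sigma$ under both laws. With enough blocks,
$$\|u\|^2\gtrsim\sum_jm_j\min\{\sigma(m_j),m_j\}^{2\beta}\gtrsim\Phi(\sigma).$$

**Step 2. A decomposition of $\Psi$.** Define
$$\alpha(m)=\min\big[\theta(m),\{\theta(m)\sigma(m)\}^{s/(s+1)},m^s\big],\qquad\kappa=\sup\{h\in(0,1]:A(h,h)\ge h^s\},$$
with $\sup\emptyset=0$. We show that
$$\Psi(\sigma,\theta)\lesssim\kappa^{2s+1}+\int_0^1\alpha^2. \tag{17}$$

The function $A$ is continuous and non-increasing in each argument. If $\kappa=0$ then $a\equiv0$, and if $\kappa=1$ then (17) is trivial. Otherwise $A(\kappa,\kappa)=\kappa^s$. The range $m\le\kappa$ contributes at most $\kappa^{2s+1}$ to $\Psi$.

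Let $m>\kappa$ and $a(m)>0$. There is then an $h<m$ with $a(m)=h^s=A(m,h)$. Since $A(h,h)\ge A(m,h)$, we have $h\le\kappa$. Put $V=\theta\min(h,\sigma)$. Then
$$\int_0^mV=mh^{s+1},\qquad\int_0^\kappa V\le\kappa^2A(\kappa,\kappa)=\kappa^{s+2}.$$

For $\tau>\kappa$ we have $\theta(\tau)\min\{1,\sigma(\tau)/\tau\}\le A(\tau,\tau)<\tau^s$. The third entry in the definition of $\alpha(\tau)$ is therefore redundant. If also $V(\tau)>h^{s+1}/2$, then $h\le2\theta(\tau)^{1/s}$, and so, at $\tau$,
$$V\le\min(2\theta^{1+1/s},\theta\sigma)\le2\alpha^{1+1/s}.$$
The set where $V\le h^{s+1}/2$ contributes at most half of $\int_0^mV$. Consequently,
$$a(m)^{1+1/s}=h^{s+1}\le\frac{2\kappa^{s+2}}m+\frac4m\int_0^m\alpha^{1+1/s}.$$
Raise this to the power $2s/(s+1)>1$, integrate over $(\kappa,1]$, and apply (R4). This gives (17).

**Step 3. Moving mass within an interval.** Let $I$ be an interval of length $h$, and let $\Lambda$ be a probability measure on $(0,1]$ such that
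$$\int\theta\min(1,\sigma/h)\,d\Lambda\ge h^s. \tag{18}$$
Put $\eta=\min(\sigma,h)/2$, and choose $c_I\le2c$ so that $c_I\int\theta\eta\,d\Lambda=ch^{s+1}$. Fix a non-zero $\chi\in C_c^\infty(0,1/2)$ with $0\le\chi\le1/2$, and write $\chi_I(y)=\chi\{(y-\inf I)/h\}$.

We define $P_0$ on $\{y\in I\}$, with $\boldsymbol x=(z,\tau)$. Give mass $\chi_I(z)\,dz\,\Lambda(d\tau)$ to each of the two possibilities $y=z$ and $y=z+\eta(\tau)$. The resulting density of $y$ is at most one on $I$. Complete it to one with subjects having $\boldsymbol x=(y,2)$.

When $\tau\le1$ and $\eta(\tau)>0$, put $T=c_I\theta(\tau)$ at $y=z+\eta(\tau)$ and $T=-c_I\theta(\tau)$ at $y=z$. Otherwise put $T=0$. Then $\mathrm E_0(T\mid\boldsymbol x)=0$, and
$$u(y)=c_I\int\theta(\tau)\big[\chi_I\{y-\eta(\tau)\}-\chi_I(y)\big]\Lambda(d\tau).$$
This function is supported inside $I$, and its $j$th derivative is $O(ch^{s-j})$ for each fixed $j$. Also $\int_I(y-\inf I)u(y)\,dy=ch^{s+2}\int\chi$. The Cauchy–Schwarz inequality therefore gives
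$$\int_Iu^2\gtrsim h^{2s+1}. \tag{19}$$

Carry out this construction on disjoint intervals, with $\boldsymbol x=(y,2)$ and $T=0$ elsewhere, and take $b\equiv1/2$. Under both laws in (16), we have $D\le\sigma(\tau)$ and $\Theta\le\theta(\tau)$ when $\tau\le1$, and $D=\Theta=0$ when $\tau=2$. Since $P_1\le\frac32P_0$, both laws belong to $\mathcal P(\sigma,\theta)$ provided that
$$P_0(\tau<m)\le m/2\qquad(0<m\le1). \tag{20}$$

**Step 4. The two terms of (17).** If $\kappa>0$, use the single interval $[0,\kappa]$, with $\Lambda$ uniform on $(0,\kappa]$. Condition (18) holds by the definition of $\kappa$, and (20) holds because $2\int\chi_I\le\kappa/2$. By (19), $\|u\|^2\gtrsim\kappa^{2s+1}$.

For the other term, divide block $j$ into intervals of length $h_j$, now the largest power of 2 not exceeding $\alpha(m_j)^{1/s}/8$. On each interval let $\Lambda$ be the point mass at $m_j$. Condition (18) holds because $\theta(m_j)\ge h_j^s$ and $\theta(m_j)\sigma(m_j)\ge h_j^{s+1}$. Condition (20) holds because $\tau<m$ implies $y\le m/4$. With enough blocks, (19) gives
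$$\|u\|^2\gtrsim\sum_jm_j\alpha(m_j)^2\gtrsim\int_0^1\alpha^2 .$$
Together with (17), this completes the proof of Theorem 1.

## Appendix III: Results for mean squared prediction error

### Proof of the Corollary

The estimator and the constants in Theorem 1 do not depend on the profiles. It therefore suffices to maximize $\Phi+\Psi$ subject to $\int\sigma^2\le\delta$ and $\int\theta^2\le\lambda$.

We have $\min\{\sigma(m),m\}^3\le m\sigma(m)^2\le\delta$. Hence $\Phi\le\delta^{(2\beta-2)/3}\int\sigma^2\le\delta^{(2\beta+1)/3}$. The profile $\sigma=\delta^{1/3}1_{(0,\delta^{1/3}]}$ attains this order.

Let $\Delta$ be the minimum in (3). Since $a\le\theta^{**}$, (R4) gives $\Psi\le4\lambda$. In addition, $a(m)\le m^s$ and
$$a(m)^2\le\Big(\frac1m\int_0^m\theta\sigma\Big)^{2s/(s+1)}\le\min\Big(\frac{\lambda\delta}{m^2},\frac\delta m\Big)^{s/(s+1)}.$$
Splitting the integral at $m=(\lambda\delta)^{1/(2s+4)}$ bounds $\Psi$ by a multiple of the second entry of $\Delta$. Splitting it at $m=\lambda$ gives the third. Thus $\Psi\lesssim\Delta$.

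Conversely, suppose that $\Delta>0$, and put $m_0=\max\{\lambda,\Delta^{1/(2s+1)}\}$. On $(0,m_0]$ take $\theta^2=\lambda/m_0$ and $\sigma^2=\min(1,\delta/m_0)$, and let both vanish elsewhere. Taking $h=\alpha(m)^{1/s}$ in the definition of $a$ shows that $a\ge\alpha$. Hence
$$\Psi\gtrsim\min\big\{\lambda,\ m_0^{(1-s)/(s+1)}(\lambda\delta)^{s/(s+1)},\ m_0^{2s+1}\big\}.$$
The first and third entries are at least $\Delta$. If $m_0=\lambda$, the second equals $(\lambda\delta^s)^{1/(s+1)}\ge\Delta$. Otherwise $\lambda\delta\ge m_0^{2s+4}$, and the second is at least $m_0^{2s+1}=\Delta$. This proves the Corollary.

### Proof of Theorem 2

**Step 1. Sampling error.** For weighting class $l$, let $p_l$ be its probability, $\bar\pi_l\ge c_0$ its response probability and $G_l$ the law of $y$ among its respondents. Let $n_l$ and $n_l'$ be the numbers of subjects and of respondents in the class. The measure $\mu_0=\sum_lp_lG_l$ has a density bounded by $L/c_0$.

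Let $\tilde G_l$ be the empirical distribution of the observed responses in class $l$. If there are none, use one independent draw from $G_l$ instead. Put $\tilde\mu=\sum_l(n_l/n)\tilde G_l$. Then $\mathrm E\tilde\mu=\mu_0$. Conditioning on the counts and using $\mathrm E\{1/\max(n_l',1)\mid n_l\}\le2/\{c_0(n_l+1)\}$ gives
$$\operatorname{var}\Big(\int\varphi\,d\tilde\mu\Big)\lesssim\|\varphi\|^2/n. \tag{21}$$

The total variation norm $\zeta$ of $\hat\mu-\tilde\mu$ is at most $2n^{-1}\sum_ln_l1(n_l'=0)$. Each summand has second moment at most $\sup_jj^2(1-c_0)^j$, and there are $\lceil\sqrt n\rceil$ summands. Hence
$$\mathrm E\zeta^2\lesssim1/n. \tag{22}$$

**Step 2. Bias.** Let $\bar\pi$ and $\bar z$ denote the response probability and the midpoint of the class containing $z$. For Lipschitz $\varphi$,
$$\int\varphi\,d(\mu_0-g)=\mathrm E\big[(\pi/\bar\pi-1)\{\varphi(y)-\varphi(\bar z)\}\big].$$
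Put $\delta_n=(\delta+1/n)/2$. Then $\mathrm E(y-\bar z)^2\lesssim\delta_n$, and
$$\mathrm E(\pi-\bar\pi)^2\le\mathrm E\{\pi(z,y)-\pi(\bar z,\bar z)\}^2\lesssim\delta_n.$$
By the Cauchy–Schwarz inequality,
$$\Big|\int\varphi\,d(\mu_0-g)\Big|\lesssim\delta_n\|\varphi'\|_\infty. \tag{23}$$

By duality, (23) gives $\|K_h*(\mu_0-g)\|\lesssim\delta_nh^{-3/2}$. Also $|K_h*g-g|\lesssim h^s$ on $[h,1-h]$, and (21) and (22) give $\mathrm E\|K_h*(\hat\mu-\mu_0)\|^2\lesssim(nh)^{-1}$. As $n^{-2}h^{-3}\le(nh)^{-1}$, part (i) follows.

**Step 3. The least squares estimator.** Put $u=\hat g^{\rm HTL}-g$. Convexity of $\mathcal G$ gives $\|u\|^2\le\int u\,d(\hat\mu-g)$. Taylor approximation and equivalence of norms on polynomials give, for $0<h\le1$,
$$\|u\|_\infty\lesssim h^s+h^{-1/2}\|u\|,\qquad\|u'\|_\infty\lesssim h^{s-1}+h^{-3/2}\|u\|.$$

For dyadic $\ell$, let $\Pi_\ell$ be the orthogonal projection onto piecewise polynomials of degree at most $J$ on intervals of length $\ell$. Let $Z_\ell$ be the norm of the functional $\tilde\mu-\mu_0$ on the range of $\Pi_\ell$. By (21), $\mathrm EZ_\ell^2\lesssim(n\ell)^{-1}$. Since $\|u-\Pi_\ell u\|_\infty\lesssim\ell^s$, telescoping gives
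$$\Big|\int u\,d(\tilde\mu-\mu_0)\Big|\lesssim Z_{h_n}\|u\|+\sum_{\ell<h_n}\ell^sZ_\ell .$$
The last sum, which is over dyadic $\ell$, has expectation $O(\varepsilon_n^2)$. Combining these bounds with (23), and absorbing the terms linear in $\|u\|$, we obtain
$$\|u\|^2\lesssim Z_{h_n}^2+\sum_{\ell<h_n}\ell^sZ_\ell+\zeta\varepsilon_n+\zeta^2/h_n+\delta_nh^{s-1}+\delta_n^2h^{-3}.$$
Set $h=\delta_n^{1/(s+2)}$ and take expectations. This proves the upper bound in part (ii).

**Step 4. A MAR law and a non-ignorable law with the same data.** Put $h=\delta^{1/(s+2)}$, $\eta=ch^{(s+1)/2}\le h/4$ and $w(y)=2+cy$. Take $c$ small enough that $1/w$ satisfies (a2). Fix a non-zero $\chi\in C_c^\infty(1/4,3/4)$ with $0\le\chi\le1/6$.

Define a measure $G$ on pairs $(z,y)$ as follows. Give mass $\chi(z/h)\,dz$ to each of $y=z+\eta$ and $y=z-\eta$. Then add mass on $z=y$ until the density of $y$ is $1/w(y)$, which is possible because $1/w\ge1/3$. Under $G$ the conditional mean of $y$ given $z$ is $z$. Set
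$$dP_0=w(z)\,dG,\quad\pi_0=1/w(z);\qquad dP_1=w(y)\,dG,\quad\pi_1=1/w(y).$$
As $w$ is linear, $P_0$ and $P_1$ have the same marginal for $z$. Both have respondent measure $G$, so their observed-data distributions coincide. The first law is MAR, and the second has a propensity depending on $y$ alone. Their densities are $g_1\equiv1$ and
$$g_0(y)=1+c\eta\big[\chi\{(y+\eta)/h\}-\chi\{(y-\eta)/h\}\big].$$

The $j$th derivative of $g_0-1$ is $O(c^3h^{s-j})$, and $\mathrm ED^2\le\eta^2h\le\delta$ under both laws. Both therefore belong to $\mathcal L(\delta)$. Finally, $g_0-1$ is supported in $[0,h]$, and $|\int y\{g_0(y)-1\}\,dy|=2c\eta^2h\int\chi$. Hence
$$\|g_0-g_1\|^2\gtrsim h^{2s+1}=\delta^{(2s+1)/(s+2)}.$$
Together with the complete-data bound, this proves the lower bound in part (ii). An estimator that converges to $g_0$ under $P_0$ also converges to $g_0$ under $P_1$, which proves part (iii).
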